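# When Hindsight Suffices: A Dichotomy for Deterministic, Reusable Data Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hindsight reasoning proves linearizability by maintaining one abstract state and inspecting its past. It avoids prophecy variables, but its reach has only been understood through examples. We determine that reach for all deterministic, total data types that can always return to their initial state, with any number of threads. We add proof rules that let an operation claim an anonymous past update, and we identify a condition on the sequential specification that we call convexity. If the type is convex, one fixed ghost program reduces the linearizability of every implementation to an invariant, without loss of completeness. Sets are convex, so no linearizable set needs prophecy, even if its updates have future-dependent linearization points. If the type is not convex, some linearizable implementation has no single-valued abstraction function, even one that may read the whole past. Equipping a suitable implementation with such a function takes Ω(n) bits of prophecy on executions of length n. This is the case for maps, queues, stacks, and sets with a size query.

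## 1 Introduction

Most linearizability proofs start from an abstraction function, which says what the data structure currently contains. Herlihy and Wing [1990] observed that such a function need not exist. Their queue settles the order of two enqueues only after both have returned, so they resorted to sets of abstract states. The other standard remedy is to guess the future with prophecy variables [Abadi and Lamport 1991].

Hindsight reasoning [O'Hearn et al. 2010; Feldman et al. 2020] needs neither remedy. It keeps a single abstract state and lets an operation point to an earlier moment at which it took effect. Meyer, Wies, and Wolff [2022] turned this idea into a program logic and verified a range of concurrent sets automatically. Their retrospective rule applies only to *pure* operations, those that leave the abstract state unchanged. They leave impure future-dependent linearization points open.

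Two questions remain. Does hindsight succeed on sets because of how the known algorithms are written, or because of what a set is? And for which other data types can it succeed on every implementation? We answer both for deterministic, total types that are *reusable*, meaning that they can always return to their initial state.

**Running Example.** The following wait-free set holds a single key. It adapts the doorway of test-and-set constructions [Afek et al. 1992]. The counter `c` starts at 0, and `TAS` returns true only to its first caller on each bit.

```
insert() { n = c; if (odd(n))  return false; CAS(c, n, n+1); return TAS(won[n+1]) }
delete() { n = c; if (even(n)) return false; CAS(c, n, n+1); return TAS(won[n+1]) }
search() { return odd(c) }
```

Suppose two inserts read 0, one of them executes its `CAS`, and a search then returns true. An insertion has taken effect. Yet either thread may still win `won[1]`, so a proof cannot say whose insertion it was. The linearization point is impure and depends on the future.

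**Contributions.** We first extend hindsight to such linearization points. A proof may log an update without naming its author, and an operation may claim that update when it returns. The rules are sound for every deterministic, total specification.

Our main result is a dichotomy (Theorem 4.3). For a deterministic, total, reusable specification and unboundedly many threads, the following are equivalent:

1. The specification is *convex*, a closure property of its sequential runs.
2. Every linearizable implementation has a proof with our rules.
3. Every linearizable implementation has a single-valued abstraction function, which may depend on the entire past.

The equivalence of (2) and (3) shows that the rules cannot be improved at the level of types. No other method that maintains one abstract state without prophecy is complete for a further type in this class.

In the convex case, the ghost code depends only on the specification. For sets it has three lines (Corollary 5.4). In the non-convex case, no sublinear amount of prophecy restores completeness (Theorem 6.7). Individual implementations of non-convex types can still be well behaved: we show that an abstraction function exists whenever read-only queries distinguish all abstract states (Theorem 7.1).

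Completeness here is relative. It reduces linearizability to an invariant of an instrumented program, and that invariant still has to be proved in a safety logic. We make no claim about a particular interference check or tool.

## 2 Overview

**Claiming Updates in Hindsight.** In the running example, we log an anonymous update at each successful `CAS`. The winner of `won[n+1]` claims log entry n+1, which was created during its execution. The losers are pure, and they point to the state that this entry produced. The proof must also show that no entry is left without a possible author. This holds because the winner of an unclaimed entry is still pending or, if there is no winner yet, the thread that executed the `CAS` is.

**Lazy Proofs.** This argument used insight into the code. Our completeness proof needs none. It changes the abstract state only when a return value forces a change, and then by as few updates as possible. The danger is that a lazy choice turns out to be wrong later. Convexity rules this out: the shortest explanation of a return value is contained in every other explanation, and it can be extended to each of them.

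**Where Hindsight Ends.** Add a `size` operation to a set that contains {1}. Let `delete(1)` and `size()` be pending while `insert(2)` runs and returns. If `size()` later returns 0, the contents at the moment of that return must have been {2}. If instead a new `search(1)` returns true, they must have been {1,2}. No function of the past is right in both cases.

We show that every failure of convexity leads to such a dilemma. The difficulty is that an abstraction function has much freedom. It may execute pending operations early, hide whole cycles of updates inside one step, and never say who did what. The type may also be infinite and have no pure operations with which to observe its state.

## 3 Programming Model

**Specifications.** A *specification* $S=(Q,q_0,\mathit{Op},\delta)$ has a total function $\delta:Q\times \mathit{Op}\to Q\times \mathit{Val}$. Operations include their arguments, and all sets may be infinite. Thus specifications are deterministic and total throughout. Without loss of generality, every state is reachable, and any two states respond differently to some sequence of operations. We call $S$ *reusable* if $q_0$ is reachable from every state.

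An operation $o$ and a return value $v$ determine the partial function $\langle o/v\rangle$ that maps $q$ to $q'$ when $\delta(q,o)=(q',v)$. The non-empty functions of this form are the *actions*. Equal functions are the same action. In a set, for instance, a failed `insert(k)` and a successful `search(k)` have the same action. An action is a *query* if it is the identity on its domain, and an *update* otherwise.

A word $w$ of actions is *legal at* $q$ if applying its letters in order to $q$ yields a state, written $q\cdot w$. We write $\#w$ for its multiset of letters. On multisets, $\le$ is inclusion, $+$ is the sum, and $\sqcap$ is the pointwise minimum. Our assumption on states gives:

> **(Sep)** If $q\ne q'$, some word is legal at $q$ but not at $q'$.

**Concurrency Libraries.** An *execution* is a finite sequence of steps. Each step calls an *instance* of an operation, returns a value from an instance called earlier, or is internal. An instance is called once and returns at most once. Until it returns, it is *pending*. A *library* is a prefix-closed set of executions. We do not bound the number of pending instances.

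A *linearization* $\lambda$ of an execution with $n$ steps is a sequence of *blocks* $\lambda_1,\dots,\lambda_n$, each a possibly empty sequence of instances, such that:

- every returned instance occurs once, and every pending instance at most once;
- an instance in $\lambda_t$ is called at or before step $t$ and does not return before step $t$;
- running the concatenated blocks from $q_0$ produces the observed return values.

This is the usual definition by linearization points. The run assigns an action to each instance in $\lambda$, and we write $\mathit{end}(\lambda)$ for its last state. The first $t$ blocks, written $\lambda|_t$, linearize the prefix $e|_t$ of the execution $e$. A library is *linearizable* if each of its executions has a linearization.

**Abstraction Functions.** To make the negative results strong, we ask very little of an abstraction function.

**Definition 3.1.** Let $\alpha$ map executions to states. A linearization $\lambda$ of $e$ *follows* $\alpha$ if $\mathit{end}(\lambda|_t)=\alpha(e|_t)$ for all $t$. We call $\alpha$ an *abstraction function* for a library if each of its executions has a linearization that follows $\alpha$.

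The function may read the whole past, so it subsumes history variables. It need not be computable. Only the states are fixed as the execution proceeds. The linearization may be chosen afresh for each execution.

## 4 Convex Specifications

**Definition 4.1.** A specification is *convex* if the following hold for all states $q$ and all words $u,w$ legal at $q$.

- **(Meet)** Some word legal at $q$ has the multiset $\#u\sqcap\#w$.
- **(Extend)** If $\#u\le\#w$, then by appending updates to $u$ and inserting queries we can obtain a word $w^*$, legal at $q$, with $\#w^*=\#w$ and $q\cdot w^*=q\cdot w$.

The name comes from convex geometries, which are families of sets closed under intersection and equipped with a one-element extension property [Edelman and Jamison 1985].

**Lemma 4.2.** The set, with `insert` and `delete` reporting success and with `search`, is reusable and convex over any domain of keys.

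Convex types need not split into independent keys. Consider a barrier with two operations `left` and `right` that return nothing, and a query for the parity of the smaller of their two call counts. It is infinite, reusable, and convex (Appendix A).

The following reusable types are not convex. Each row violates (Extend). We write $o/v$ where the return value matters, and omit it for updates that succeed or return nothing.

| Type | State | $u$ | $w$ |
|---|---|---|---|
| Queue, stack | empty | add(1) add(2) | add(2) add(1) |
| Register | any | write(1) write(2) | write(2) write(1) |
| Map with put-if-absent and Boolean delete | empty | put(k,1) del(k) put(k,2) | put(k,2) del(k) put(k,1) |
| Priority queue | empty | add(1) add(2) | add(2) removeMin/2 add(1) |
| Set with size | {1} | insert(2) delete(1) | delete(1) size/0 insert(2) |
| Multiset with search | {k} | add(k) remove(k) | remove(k) search(k)/false add(k) |
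| Up-down counter | 0 | inc dec | dec read/−1 inc |

We can now state the main result. Hindsight proofs are defined in §5.

**Theorem 4.3 (Dichotomy).** For a deterministic, total, reusable specification $S$, the following are equivalent.

1. $S$ is convex.
2. Every library linearizable with respect to $S$ has a hindsight proof.
3. Every library linearizable with respect to $S$ has an abstraction function.

The implications (1)⇒(2), (2)⇒(3), and (3)⇒(1) are Theorems 5.3, 5.2, and 6.1. Only the last one uses reusability.

## 5 Claims

**Proof Rules.** The ghost state is a *log* $x_1\cdots x_m$ of updates that is legal at $q_0$. It is initially empty. We write $r_j=q_0\cdot x_1\cdots x_j$. Each entry is either *free* or *claimed*. An instance $i$ remembers the length $s_i$ that the log had just before its call. There are three rules.

- **(lin-emit)** In any step, we may append an update that is defined at $r_m$. The new entry is free. The rule may be used repeatedly.
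- **(lin-past)** Instance $i$ may return with a query $a$ if $a$ is defined at some $r_j$ with $s_i\le j\le m$.
- **(lin-claim)** Instance $i$ may return with an update $a$ if some free entry $j>s_i$ has $x_j=a$. That entry becomes claimed.

The free entries must satisfy an invariant:

> **(Cover)** There is an injection from free entries $j$ to pending instances $i$ such that $s_i<j$ and the operation of $i$ takes $r_{j-1}$ to $r_j$.

The injection may change from step to step, whereas the log and the claims are never revised.

**Definition 5.1.** A *hindsight proof* for a library is ghost code that chooses rule applications as a function of the execution so far. In every execution, it must justify each return by (lin-past) or (lin-claim) and maintain (Cover).

The linearizability rules of Meyer et al. [2022] correspond to the special case in which each impure instance emits one entry in a step of its own and claims that same entry.

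**Theorem 5.2 (Soundness).** Suppose the rules justify every return in an execution $e$, and (Cover) holds at its end. Then $e$ has a linearization whose state after each step is the last state of the log after that step. In particular, a library with a hindsight proof is linearizable and has an abstraction function.

**Lazy Ghost Code.** The following program acts only at returns. Let instance $i$ return with action $a$.

1. If neither (lin-past) nor (lin-claim) applies, emit a shortest word $z$ of updates such that $a$ is defined at $r_m\cdot z$. If $a$ is an update, emit $a$ as well. Ties between words are broken in a fixed way, and the program fails if no $z$ exists.
2. Apply (lin-past), or apply (lin-claim) to the earliest eligible entry.

**Theorem 5.3 (Completeness).** If $S$ is convex, the lazy ghost code is a hindsight proof for every library linearizable with respect to $S$.

The proof takes an arbitrary linearization and rewrites it, one step at a time, until it agrees with the log.

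**Proving Linearizability of Sets.** For an initially empty set, the log splits by key. Let `ver[k]`, initially 0, count the entries for key $k$. The odd entries are insertions and the even ones are deletions. Let `taken[k]`, initially empty, hold the numbers of the claimed entries. The lazy code for an instance on $k$ becomes:

- At the call, set `s := ver[k]`.
- At the return of a successful insert (delete), let `n` be the least odd (even) number greater than `s` that is not in `taken[k]`. Add `n` to `taken[k]` and set `ver[k] := max(ver[k], n)`.
- At any other return, which reports that $k$ is present (absent), increment `ver[k]` if `ver[k] = s` and `s` is even (odd).

**Corollary 5.4.** Consider a set library in which every execution extends to one without pending instances. It is linearizable if and only if `ver[k]` equals the size of `taken[k]` for all $k$ whenever no instance is pending.

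The criterion mentions neither the heap nor linearization points. It requires no data independence, and keys may be inserted any number of times.

## 6 Necessity of Convexity

Let $\mathcal U$ be the library of all linearizable executions without internal steps. We call these executions *histories*. Operationally, $\mathcal U$ records the history in a global variable and lets an instance return any value that keeps it linearizable [Ben Shimon et al. 2024].

**Theorem 6.1.** If $S$ is reusable and $\mathcal U$ has an abstraction function, then $S$ is convex.

For Lemmas 6.2–6.6, fix a reusable $S$ and an abstraction function $\alpha$ for $\mathcal U$.

**Abstraction Functions Are Lazy.** A linearization is *tight* if it contains no pending instance. The first lemma shows that $\alpha$ cannot afford to use pending instances before it has to, because the future may need all of them.

**Lemma 6.2.** If a history $h$ has a tight linearization $\lambda$, then $\alpha(h)=\mathit{end}(\lambda)$, and $h$ has a tight linearization that follows $\alpha$.

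**Actions Are Translations.** A *cycle* is a word $c$ with $q\cdot c=q$ for some $q$. Let $G$ be the free abelian group on the actions, modulo the multisets of all cycles. We write $[M]$ for the class of a multiset $M$.

**Lemma 6.3.** There is an injection $\varphi:Q\to G$ with $\varphi(q\cdot a)=\varphi(q)+[a]$ whenever $q\cdot a$ is defined. Hence $[a]=0$ exactly when $a$ is a query.

So an update changes every state in its domain. Updates can go unnoticed by $\alpha$ only in groups of two or more, which yields the next lemma.

**Lemma 6.4.** Let $u,w$ be legal at $q$ with $\#w=\#u+b$ for an action $b$. If $b$ is an update, $ub$ is legal at $q$. If $b$ is a query, it is defined at $q\cdot u'$ for some prefix $u'$ of $u$.

**Explanations Are Unique.** Fix a state $q$. A multiset $U$ *completes* a multiset $X$ if $X+U$ is the multiset of a word legal at $q$. The central step is an exchange argument on completions.

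**Lemma 6.5.** Every multiset has at most one minimal completion. Consequently, $S$ satisfies (Meet).

**Lemma 6.6.** $S$ satisfies (Extend).

The last two lemmas prove Theorem 6.1.

**The Price of Prophecy.** A prophecy variable with $k$ possible values turns an abstraction function into a family $\alpha_1,\dots,\alpha_k$. Each execution only needs a linearization that follows one member of the family.

**Theorem 6.7.** Let $S$ be reusable and not convex. There is a linearizable library, with a bounded number of simultaneously pending instances, that has the following property. If each of its executions with at most $n$ steps has a linearization following one of $\alpha_1,\dots,\alpha_k$, then $\log k=\Omega(n)$.

The bound is tight, since with boundedly many pending instances $O(n)$ bits can spell out a linearization.

## 7 Read-Only Queries

The negative results concern the worst implementation of a type. Optimistic search structures avoid that worst case for a general reason.

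Consider a library given by a program with unboundedly many threads, where each step depends only on the global state and the local state of the executing thread. Call an operation $o$ *invisible* if it changes no state of $S$ and, from every reachable global state $g$, a fresh thread can run it to completion alone without ever changing $g$. Fix one such run and let $\mathit{obs}(g,o)$ be its return value.

**Theorem 7.1.** Suppose the library is linearizable and any two states of $S$ respond differently to some invisible operation. Then every reachable $g$ has a unique state $C(g)$ that answers each invisible $o$ with $\mathit{obs}(g,o)$. Applying $C$ to the current global state is an abstraction function.

For a map with a read-only lookup that terminates when run alone, the contents may therefore be defined by running lookups in the frozen heap. This is the intuition behind keysets [Shasha and Goodman 1988]. The theorem provides an abstraction function only. It does not say that claims can be fixed at return time.

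## 8 Related Work

**Hindsight Reasoning.** The hindsight lemma of O'Hearn et al. [2010] and its generalization by Feldman et al. [2020] give sufficient conditions for the correctness of traversals. Meyer et al. [2022, 2023] bring hindsight into separation logic, and Patel et al. [2024] encode it in Iris using prophecies. Rule (lin-past) is taken from this line of work. Meyer et al. [2022] point out that impure retrospective linearization requires a one-to-one correspondence between updates and the threads claiming them. Rule (lin-claim) and (Cover) supply that correspondence. We know of no earlier characterization of the types for which hindsight is complete.

**Complete Methods.** Methods that are complete for all types use backward simulation [Schellhorn et al. 2014], track sets of abstract configurations [Jayanti et al. 2024], revise a stored linearization [Wang et al. 2026], or prophesy the whole history [Zhang et al. 2026]. Our lower bounds do not apply to methods that keep several states or revise old ones. They show, for reusable types, exactly when some such device is unavoidable. Reductions of linearizability to invariants are known for data-independent queues and stacks [Henzinger et al. 2013; Bouajjani et al. 2015]. They do not maintain a single abstract state.

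**Online Linearization.** Strong linearizability [Golab et al. 2011] fixes the linearization itself online. Write strong linearizability [Hadzilacos et al. 2021] and decisive linearizability [Ben Shimon et al. 2024] weaken this requirement. The closest completeness result is that of Hadzilacos et al., who show that every linearizable single-writer register is write strongly linearizable. Wei et al. [2021] assume a state-based abstraction function in order to add queries to a data structure. Theorem 7.1 goes in the opposite direction.

**Monitoring.** Abdulla et al. [2025] check completed set histories in linear time with a greedy algorithm. Our lazy code for sets rests on the same idea of delaying updates, and the rule of claiming the earliest entry is the usual exchange argument for matching intervals to points. What we add is a proof system that never consults the results of pending instances, its completeness for all convex types, and the converse.

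Our converse does not cover nondeterministic or non-reusable specifications. Their classification remains open.

## A Proofs of Section 4

**Proof of Lemma 4.2.** States are finite sets of keys, and deleting their elements restores the initial state. Each key $k$ has two updates, adding and removing $k$, and two queries, testing for presence and absence.

Fix $q$. In a legal word, the updates on $k$ alternate, starting with the one defined at $q$. So a multiset belongs to a legal word exactly when, for every $k$:

- its updates on $k$ are those of a prefix of this alternating sequence; and
- this prefix is non-empty if the multiset contains the query on $k$ that is undefined at $q$.

Both conditions are preserved by $\sqcap$, which gives (Meet). For (Extend), append the missing updates in alternating order. Each missing query is defined either at $q$ or right after the first update on its key. The final state depends only on the number of updates per key. ∎

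**The Barrier.** A state consists of the difference of the two counts and the parity of their minimum. Balancing the counts and then advancing both restores the initial state. From any state, `left` and `right` are always legal, and so is the query for the current parity. The other query can occur exactly when the minimum grows, which means that both numbers of calls reach certain thresholds. This condition is preserved by $\sqcap$. Every word that meets both thresholds passes through a state of the other parity, and its final state depends only on the two numbers of calls. This gives (Extend).

## B Proofs of Section 5

Let $\tau(j)$ be the step that emits entry $j$, with $\tau(0)=0$. Let $c_i$ be the step that calls instance $i$. By the definition of $s_i$,

$$j>s_i \iff \tau(j)\ge c_i. \tag{B.1}$$

**Proof of Theorem 5.2.** Give each entry $j$ an owner: its claimant, or else the pending instance provided by (Cover). Distinct entries have distinct owners. Place the owner in block $\tau(j)$, keeping the order of the log. By (B.1), the owner has been called by that step. A claimant returns no earlier than that step.

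Next consider an instance $i$ justified by (lin-past) with index $j$. Let $t=\max(c_i,\tau(j))$, which is no later than the return of $i$. If entry $j+1$ exists, then $j+1>s_i$, so $\tau(j)\le t\le\tau(j+1)$. Block $t$ therefore has a position after entry $j$ and before entry $j+1$, where the state is $r_j$. Insert $i$ there. This changes no state.

Every returned instance now occurs at a state where its action is defined, so it produces its observed value. The state after block $t$ is the last state of the log after step $t$. For a hindsight proof, that state is a function of $e|_t$, and this function is the required $\alpha$. ∎

**Proof of Theorem 5.3.** Let $e$ be a linearizable execution with $n$ steps. Since libraries are prefix-closed, it suffices to show that the lazy code does not fail along $e$ and that (Cover) holds at the end of $e$.

Fix a linearization of $e$. A *schedule* is a linearization with the same instances and the same action for each instance, except that it may have an extra block $n+1$ containing only pending instances. We prove the following by induction on $t\le n$.

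> $I(t)$: The code does not fail in the first $t$ steps. In some schedule, the updates in blocks $1,\dots,t$ are exactly the entries logged so far, in order, with entry $j$ in block $\tau(j)$. Each claimed entry is performed by its claimant.

$I(0)$ is trivial. Under $I(t)$, an instance that has returned with an update performs the entry it claimed. Hence:

$$\text{free entries are performed by instances that have not returned by step } t. \tag{B.2}$$

Thus $I(n)$ and (B.1) give (Cover).

Assume $I(t-1)$, and let the log have length $m$. To *postpone* a suffix of block $t$ is to move it to the front of block $t+1$. This yields a schedule unless the suffix contains an instance that returns at step $t$. If step $t$ is not a return, postponing the whole block establishes $I(t)$. Otherwise, let $i$ return with action $a$.

*Case 1: (lin-past) applies without emitting.* Let $j$ be the witnessing index. Remove $i$ from the schedule and reinsert it at state $r_j$ in block $\max(c_i,\tau(j))<t$, as in the preceding proof. Postpone block $t$.

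*Case 2: (lin-claim) applies without emitting.* Let $j$ be the earliest eligible entry, and let $i'$ perform it. Suppose $i'\ne i$. Then $i$ either lies in block $t$ or performs another logged entry. Such an entry is free, and it is eligible by (B.1). So $i$ comes after $i'$ in either case.

Swap $i$ and $i'$, which have the same action. Instance $i$ moves to block $\tau(j)\ge c_i$. Instance $i'$ moves to a block between $\tau(j)$ and $t$. This is allowed because $i'$ has not returned by step $t-1$, by (B.2), and does not return at step $t$. Now $i$ performs entry $j$. Postpone block $t$.

*Case 3: no rule applies.* If $i$ were in a block before $t$, it would be a query at some $r_j$ with $j\ge s_i$, or it would perform a free entry $j>s_i$. A rule would then apply. So $i$ is in block $t$.

The word $w$ of that block is legal at $r_m$ and contains $a$. The updates preceding $a$ in $w$ lead into the domain of $a$. Hence a shortest word $z$ exists, and the code does not fail.

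By (Meet), some word $y$ legal at $r_m$ has $\#y=\#(za)\sqcap\#w$. It contains $a$. The letters before its first $a$ are drawn from $z$ and lead into the domain of $a$. Since $z$ is shortest, they exhaust $z$. Therefore $\#(za)\le\#w$.

By (Extend), we obtain $w^*$ from $za$ by appending updates and inserting queries, with the same multiset and final state as $w$. Reorder the instances of block $t$ to spell $w^*$, giving $i$ the final letter of $za$. Postpone everything after $i$. The updates left in block $t$ are exactly those the code emits. If $a$ is an update, it does not occur in the shortest word $z$, so $i$ claims the entry it performs. This establishes $I(t)$. ∎

**Proof of Corollary 5.4.** We first check that the three lines implement the lazy code. If an eligible free entry exists, `n` is the earliest one. Otherwise `n` is the first number of the required parity above `ver[k]`. This amounts to emitting the instance's update, preceded by the opposite update if necessary. A query has seen both states of $k$ if `ver[k] > s`. Otherwise it needs one emitted update exactly when the current state disagrees with it. In particular, the code never fails.

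Without pending instances, (Cover) says that no entry is free, which is the stated equation. So Lemma 4.2 and Theorem 5.3 give the forward direction. Conversely, extend a given execution to one without pending instances. Theorem 5.2 linearizes the extension, and hence its prefix. ∎

## C Proofs of Section 6

To *run* a word after a history is to append, for each letter, the call and the immediate return of a fresh instance with that action. If the word is legal at $\mathit{end}(\lambda)$, then $\lambda$ extends to the longer history. By reusability, every state is reachable from every other.

**Proof of Lemma 6.2.** Call a pending instance of $h$ *active* if its operation changes at least one state. Let there be $m$ active instances. We extend $h$ to a history $h'$ by running words, while maintaining a linearization $\lambda'$ of $h'$. Initially $h'=h$ and $\lambda'=\lambda$.

Whenever $\alpha(h')\ne\mathit{end}(\lambda')$, we can perform a *test*: using (Sep), run a word that is legal at $\mathit{end}(\lambda')$ but not at $\alpha(h')$. A linearization that follows $\alpha$ enters the test in state $\alpha(h')$. It must therefore place some further state-changing instance in the blocks of the test. Only the active instances are available for this.

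Begin with a test if $\alpha(h)\ne\mathit{end}(\lambda)$. Then do the following for each active instance $i$ in turn.

1. Run a word that takes $\mathit{end}(\lambda')$ to a state changed by the operation of $i$.
2. If now $\alpha(h')=\mathit{end}(\lambda')$, append $i$ to the last block of $\lambda'$. This is allowed because $i$ is pending and not yet in $\lambda'$.
3. The two states now differ. Perform a test.

The final history is linearizable, so it has a linearization $\mu$ that follows $\alpha$. The tests occupy disjoint steps after $h$, and each contains an active instance in $\mu$. There are thus at most $m$ tests. So the initial test did not happen, which means $\alpha(h)=\mathit{end}(\lambda)$. Moreover, the $m$ tests use up all active instances.

Restrict $\mu$ to $h$ and delete the remaining pending instances, which change no state. The result is tight and follows $\alpha$. ∎

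**Proof of Lemma 6.3.** Let $u,w$ be legal at $q_0$ with $\#u=\#w$. Call one instance per letter, and then return them all. Both $u$ and $w$ give tight linearizations of this history. By Lemma 6.2,

$$q_0\cdot u=q_0\cdot w. \tag{C.1}$$

Define $\varphi(q)=[\#u]$ for any word $u$ from $q_0$ to $q$. Two such words become cycles when followed by the same word back to $q_0$, so $\varphi$ is well defined. It clearly satisfies $\varphi(q\cdot a)=\varphi(q)+[a]$.

For injectivity, let $c$ be a cycle at some state $r$. Choose words $\pi$ from $q_0$ to $r$ and $\rho$ from $r$ to $q_0$. Then $\#c=\#(\pi c\rho)-\#(\pi\rho)$. So the relations of $G$ are generated by the cycles at $q_0$, and these are closed under concatenation.

Now let $u,u'$ lead from $q_0$ to $q,q'$, and assume $\varphi(q)=\varphi(q')$. Then $\#(cu)=\#(c'u')$ for some cycles $c,c'$ at $q_0$. By (C.1), $q=q'$.

Finally, a query is a cycle and so has class 0. Conversely, an action of class 0 fixes every state in its domain, by injectivity. ∎

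**Proof of Lemma 6.4.** Let $u=u_1\cdots u_k$. Build a history as follows. Run a word from $q_0$ to $q$, and call one instance per letter of $w$. Return the instances for $u_1,\dots,u_k$ in this order, and finally the one for $b$. This history is linearizable: place $w$ in the block of the last call.

For $0\le l\le k$, let $h_l$ be the prefix that contains all the calls and ends after $l$ of these returns. It has a tight linearization ending in $q\cdot u_1\cdots u_l$. By Lemma 6.2, this state is $\alpha(h_l)$.

Take a linearization $\mu$ of the whole history that follows $\alpha$. Let $B_l$ be the set of update instances that $\mu$ places within $h_l$ but that are pending in $h_l$. Applying $\varphi$ to $\alpha(h_l)$ shows that the actions of $B_l$ sum to 0 in $G$. Hence $|B_l|\ne1$.

At most one instance leaves the set between $B_l$ and $B_{l+1}$. So if $B_l$ is non-empty, then so is $B_{l+1}$. But $B_k$ can contain only the instance for $b$, so it is empty. Hence every $B_l$ is empty.

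It follows that $\mu$ places each update in the block of its own return. In particular, it performs the updates of $u$ in order. If $b$ is an update, it is performed last, at $q\cdot u$. If $b$ is a query, it is performed at a state along $u$. ∎

**Proof of Lemma 6.5.** Call a linearization $\lambda$ of $h$ *minimal* if no linearization of $h$ uses a proper subset of its pending instances with the same actions. We first show:

$$\text{if }\lambda\text{ is a minimal linearization of }h,\text{ then }\alpha(h)=\mathit{end}(\lambda). \tag{C.2}$$

Extend $h$ by returning the pending instances in $\lambda$, with the values they have in $\lambda$. For the extended history, $\lambda$ is tight. By Lemma 6.2, that history has a tight linearization $\mu$ following $\alpha$. The restriction of $\mu$ to $h$ uses a subset of the pending instances of $\lambda$, with the same actions. By minimality, it uses all of them. It thus has the same multiset as $\lambda$, and (C.1) gives (C.2).

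Suppose now that some $X$ has distinct minimal completions $U$ and $W$. Choose $X,U,W$ with $|U|+|W|$ least. Then:

- $U$ and $W$ are non-empty, since neither contains the other.
- They contain only updates, since queries can be deleted from a legal word.
- They are disjoint, since moving a common letter into $X$ would give a smaller counterexample.

Let $u$ and $w$ be words legal at $q$ with multisets $X+U$ and $X+W$. Let $h_0$ run a word from $q_0$ to $q$, call one instance per element of $X+U+W$, and return the instances for $X$. Both $u$ and $w$ give minimal linearizations of $h_0$. By (C.2), they end in the same state $r$. Hence $[U]=[W]$.

*Step 1: $U$ and $W$ are singletons.* Pick $b\in W$, and let $i$ be an instance called for it. Choose a word $\rho$ from $r$ to a state $s$ in the domain of $b$. Let $h_1$ extend $h_0$ by running $\rho$ and then returning $i$ with action $b$. This history has two linearizations.

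- The first performs $w\rho$, with $i$ inside $w$. Its pending instances are those for $W-b$, and it ends in $s$.
- The second performs $u\rho b$, with $i$ last. Its pending instances are those for $U$, and it ends in $s\cdot b\ne s$.

The first is minimal. Indeed, a linearization using a proper subset of its pending instances would restrict on $h_0$ to a completion of $X$ strictly below $W$. So $\alpha(h_1)=s$.

By (C.2), the second is then not minimal. Some linearization of $h_1$ uses a proper subset of the instances for $U$, with the same actions. Its restriction to $h_0$ must contain $i$, since otherwise it would give a completion of $X$ strictly below $U$. Therefore $X+b$ has a completion below $U$, and hence a minimal completion $U'\le U$.

The multiset $W-b$ is also a minimal completion of $X+b$, and $|U'|+|W-b|<|U|+|W|$. By the choice of the counterexample, $U'=W-b$. Since $U$ and $W$ are disjoint, $W$ consists of $b$ alone. Symmetrically, $U$ consists of a single update $a\ne b$. We also have $[a]=[b]$.

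*Step 2: $a=b$.* Let $s$ be any state in the domain of $a$, and let $\rho$ lead from $r$ to $s$. The words $w\rho a$ and $u\rho$ are legal at $q$, and

$$\#(w\rho a)=X+b+\#\rho+a=\#(u\rho)+b.$$

By Lemma 6.4, $u\rho b$ is legal, so $b$ is defined at $s$. Since $[a]=[b]$ and $\varphi$ is injective, $s\cdot a=s\cdot b$. The same argument applies with $a$ and $b$ exchanged. Thus $a$ and $b$ are the same partial function, a contradiction.

For (Meet), let $u,w$ be any words legal at $q$, and put $X=\#u\sqcap\#w$. Then $\#u-X$ and $\#w-X$ are disjoint completions of $X$. Each contains a minimal completion. These two minimal completions coincide, so they are empty. Hence $X$ is the multiset of a legal word. ∎

**Proof of Lemma 6.6.** Let $u,w$ be legal at $q$ with $\#u\le\#w$. Let $\bar u,\bar w$ be these words with their queries deleted. Choose a word $\rho$ from $q\cdot\bar u$ back to $q$. Then $\bar u\rho\bar w$ is legal at $q$.

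Let $y$ range over the prefixes of $\bar u\rho\bar w$ that extend $\bar u$, in increasing order. By (Meet), each multiset $\#y\sqcap\#\bar w$ belongs to a word legal at $q$. These multisets start at $\#\bar u$, end at $\#\bar w$, and grow by at most one update at a time. Applying Lemma 6.4 at each increase yields a word $d$ of updates such that $\bar ud$ is legal at $q$ and $\#(\bar ud)=\#\bar w$. Then $ud$ is legal as well.

Let $p$ be a query in $\#w-\#u$. Delete from $w$ all queries except one occurrence of $p$. The result is legal and has multiset $\#(\bar ud)+p$. By Lemma 6.4, $p$ is defined at a state along $\bar ud$, and hence along $ud$. Insert the missing copies of $p$ there.

Doing so for every missing query gives a legal word $w^*$ with $\#w^*=\#w$. By Lemma 6.3, $q\cdot w^*=q\cdot w$. ∎

**Proof of Theorem 6.7.** For a history $h$, let $E(h)$ be the finite, non-empty set of final states of its linearizations. Whether $h$ has a linearization following $\alpha$ depends only on the values of $\alpha$ on the prefixes of $h$. If it has one, each of these values lies in the corresponding set $E$.

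By Theorem 6.1, no $\alpha$ works for all histories. The product $\prod_h E(h)$ is compact. So there are finitely many histories $h_1,\dots,h_N$ such that every $\alpha$ *fails* on one of them, meaning that no linearization of that history follows $\alpha$. Failure is inherited by extensions.

Extend each $h_j$ to a history $g_j$ as follows. First return all pending instances, which is possible because $\delta$ is total. While $E$ contains two states, run a word that is legal at one and not at the other. This strictly shrinks $E$ and leaves it non-empty. Finally, run a word from the remaining state to $q_0$. Then $g_j$ has no pending instances and $E(g_j)=\{q_0\}$.

The library consists of the prefixes of all concatenations of $g_1,\dots,g_N$, with instances renamed apart. It is linearizable, and its number of simultaneously pending instances is bounded. Let $\ell$ be the largest length of a $g_j$.

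Consider a concatenation $g$ and any function $\alpha$. The function $h\mapsto\alpha(gh)$ fails on some $g_j$. Every linearization of $gg_j$ is in state $q_0$ after $g$ and continues with a linearization of $g_j$. So $\alpha$ fails on $gg_j$.

Hence, among the functions $\alpha_1,\dots,\alpha_k$ that have not failed on $g$, a fraction of at least $1/N$ fails on the same extension $gg_j$. Choose such an extension $\lfloor n/\ell\rfloor$ times in succession. The resulting execution has at most $n$ steps, so some function has not failed on it. Therefore $k(1-1/N)^{\lfloor n/\ell\rfloor}\ge1$, which gives $\ln k\ge\lfloor n/\ell\rfloor/N$. ∎

## D Proofs of Section 7

**Proof of Theorem 7.1.** If $S$ has one state, the claim is immediate. Otherwise, let $e$ be an execution with $N$ instances, and let $g_t$ be its global state after step $t$. Fix a finite, non-empty set $R$ of invisible operations.

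After each step of $e$, insert $N+1$ *rounds*. In a round, fresh threads run the operations of $R$ alone, one after another. The global state is unaffected, so the result is an execution of the library. Take a linearization of it.

For each $t\ge1$, at least one round after step $t$ has no instance of $e$ in its blocks. Choose one such round. The abstract state is constant during it, and this state answers each $o\in R$ with $\mathit{obs}(g_t,o)$.

Let block $t$ consist of the instances of $e$ placed between the chosen rounds $t-1$ and $t$, where round 0 is the start of the execution. Such an instance is called at or before step $t$ and does not return before step $t$. Instances placed after the last chosen round are pending, and we drop them. This gives a linearization of $e$ whose state after each step $t$ agrees with $\mathit{obs}(g_t,\cdot)$ on $R$.

The execution $e$ has only finitely many linearizations. If each of them disagreed on some invisible operation, collecting these operations into $R$ would contradict the previous paragraph. So one linearization agrees on all invisible operations at all steps. The initial state $q_0$ likewise agrees with $\mathit{obs}(g_0,\cdot)$, because solo runs from $g_0$ are linearizable.

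Invisible operations distinguish all states. The state of this linearization after step $t$ is therefore the unique state $C(g_t)$ with these answers, and the linearization follows $C$. ∎
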